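# On the Anonymity of Unevenly Sampled Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An anonymized network can often be re-identified by matching it against a second network over the same people. The standard model of this attack samples both networks from a random graph $G(n,p)$, with one sampling rate for all links. In practice, some relationships show up mostly in one medium and some mostly in the other.

In this paper we let every link have its own unknown pair of rates, which do not depend on the realized graph and vary by at most a factor $\kappa_i$ in network $i$. We ask how large a crowd a user can hide in, for the rates least favorable to a computationally unbounded attacker.

For fixed $p,\kappa_1,\kappa_2$ and rates bounded away from zero, we answer this exactly, in terms of one explicit number $c$. If $c<0$, users are identifiable. If $c\ge1$, anonymity can be perfect. In between, all but $o(n)$ users can be narrowed down to $L=\lfloor\pi/\varphi\rfloor$ candidates, where $\varphi=\arccos c$, and no shorter lists suffice. The best re-identification rate tends to $1/L$, so it falls through the values $1,\frac12,\frac13,\dots$ in infinitely many phase transitions. Sparsity changes this law: for fixed $p$ and $\kappa_1=\kappa_2$ with $0\le c<1$, and rates of order $n^{-\alpha}$ with $0<\alpha<1/2$, the crowd size is $\Theta(1/\varphi+\alpha/\varphi^2)$. Finally, if $np^3=o(\log n)$, arbitrary rates above a floor $s$ leave the threshold $nps^2\sim\log n$ for perfect matching unchanged.

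**Categories and Subject Descriptors:** G.3 [Probability and Statistics]; K.4.1 [Public Policy Issues]: Privacy

**General Terms:** Theory

**Keywords:** de-anonymization, anonymity sets, graph sampling, list decoding

## 1. INTRODUCTION

Removing names from a social network does not remove its structure, and an attacker who holds a related network can use that structure to restore the names [14]. Pedarsani and Grossglauser [16] modeled this by sampling the edges of a hidden $G(n,p)$ twice at a rate $s$. For fixed $s$ and $p\to0$, they showed that minimizing the number $\Delta$ of mismatched edges finds the correct matching once the mean degree is a large multiple of $\log n$.

In discussing their assumptions, they also considered edge-dependent rates. They argued informally that this matters little if the two sampling processes are similar, and that it may confuse $\Delta$ if they are very different. They did not quantify the argument.

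Confusing one cost function is not the same as protecting users. Suppose that an institution releases its email graph, and that an attacker holds its call graph. Some pairs of colleagues prefer to write and others prefer to call, and the attacker does not know which. Can this protect users against every attack? If it can, is a user hidden among two people, among ten, or among everybody?

**Contribution.** We study the *anonymity number*: the smallest number of candidates per user with which an attacker can cover almost all users, whatever the rates are. We prove three results.

1. For fixed $p,\kappa_1,\kappa_2$ and sufficiently dense samples, we determine this number exactly (Theorem 4.1). It takes every positive integer value. If the released graph has rates bounded away from zero, the attacker's graph only needs mean degree $\omega(\log n)$.
2. For fixed $p$ and $\kappa_1=\kappa_2$ with $0\le c<1$, and rates of order $n^{-\alpha}$ with $0<\alpha<1/2$, we determine it up to absolute constants (Theorem 4.2). As $c\to1$, thinning both samples roughly squares the crowd.
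3. We give conditions under which $\Delta$ still finds the exact matching, for parameters that may vary with $n$ (Theorem 4.3). When only a floor on the rates is known, uneven sampling starts to matter at generator degree of order $n^{2/3}(\log n)^{1/3}$.

All attacks in this paper have unlimited computational power.

Section 2 reviews related work and Section 3 defines the model. Section 4 states and proves the results, Section 5 evaluates the transition points, and Section 6 concludes.

## 2. RELATED WORK

Earlier work falls into two categories: the limits of graph matching, and the sources of our techniques.

In the first category, the uniform model is well understood. Cullina and Kiyavash [4] and Wu, Xu and Yu [19] found the threshold for perfect matching. For dense graphs, [19] shows an all-or-nothing transition: the recoverable fraction of users jumps from zero to one. Partial recovery in sparser graphs is treated in [5, 6, 7], where it is limited by a shortage of common edges. In our intermediate phases every user has many common edges and still cannot be identified.

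Rácz and Sridhar [17] and Vassaux [18] allow an inhomogeneous generator, sampled at a uniform rate. Ameen and Hajek [1] let an adversary rewire a fraction of the nodes. In our model every observed edge is genuine.

The closest work is by Lyzinski and Sussman [12]. They show that $\Delta$ can fail when the two graphs have different edge probabilities. They repair it by centering, assuming that the probability matrices are approximately of low rank. We assume no such structure, and our converses apply to all attacks. To our knowledge, the optimal number of candidates per user has not been determined in any of these heterogeneous models.

In the second category, making several hypotheses indistinguishable through unknown noise is the *symmetrizability* idea for arbitrarily varying channels. Blinovsky, Narayan and Pinsker [3] and Hughes [8] showed that it governs the smallest list size there. Decoy permutations appear in the converses of [1, 7].

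The ratio $\pi/\varphi$ and the sine weights below come from a classical problem, that of finding multiples of $w^2-2w\cos\varphi+1$ with nonnegative coefficients [10, 13]. We also borrow signed mixtures of product measures from finite exchangeability [11], and the combination of duality and hypercontractivity from work on limited independence [2].

## 3. PROBLEM DEFINITION AND MODEL

Let $G=G(n,p)$ on the vertex set $V$, with $0<p<1$, and put $q=1-p$. Fix floors $s_1,s_2>0$ and spreads $\kappa_1,\kappa_2\ge1$ with $\kappa_is_i\le1$. Each pair $e$ of vertices carries two numbers
$$x_e\in[1,\kappa_1],\qquad y_e\in[1,\kappa_2],$$
which do not depend on $G$. We call any such choice *admissible*. An edge $e$ of $G$ is kept in $G_1$ with probability $s_1x_e$ and in $G_2$ with probability $s_2y_e$, all independently. The case $\kappa_1=\kappa_2=1$, $s_1=s_2$ is the model of [16].

Let $a_e,b_e$ be the edge indicators of $G_1,G_2$, and put $A_e=a_e/(ps_1)$ and $B_e=b_e/(ps_2)$. Different pairs are independent, and
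$$\mathsf EA_e=x_e,\qquad \mathsf EB_e=y_e,\qquad \mathsf EA_eB_e=x_ey_e/p. \tag{1}$$
In particular, $a_e$ and $b_e$ are always positively correlated.

The attacker sees $G_2$ and the released graph $\sigma_0G_1$, where $\sigma_0$ is a uniformly random relabeling. The attacker knows $p,s_i,\kappa_i$, but not the $x_e,y_e$.

An *$\ell$-list attack*, possibly randomized, gives each user $v$ a set $\Lambda(v)$ of at most $\ell$ nodes. Define
$$\rho_n(\ell)=\sup_{\text{attacks}}\ \min_{\text{admissible }x,y}\ \frac1n\sum_{v\in V}\mathsf P\{\sigma_0(v)\in\Lambda(v)\}.$$
Thus $\rho_n(1)$ is the best re-identification rate that an attacker can guarantee. The *anonymity number* $\mathcal A$ is the least $\ell$ with $\rho_n(\ell)\to1$.

The results are expressed through
$$c=\frac{p(1+\kappa_1\kappa_2)-\kappa_1-\kappa_2}{2q\sqrt{\kappa_1\kappa_2}}. \tag{2}$$
For $0\le c<1$, put $\varphi=\arccos c$ and $L=\lfloor\pi/\varphi\rfloor$. For $c<0$, put $L=1$. The symbol $\pi$ always denotes the circle constant, and a.a.s. means with probability tending to one.

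## 4. CONDITIONS FOR HIDING IN A CROWD

We begin with the main theorem.

**THEOREM 4.1.** *Fix $p,\kappa_1,\kappa_2$. If $c<1$ and*
$$n\,s_1^{L+1}s_2=\omega(\log n), \tag{3}$$
*then $\rho_n(\ell)\to\min\{1,\ell/L\}$ for every fixed $\ell$. In particular, $\mathcal A=L$.*

*The converse holds for all $n$ and all parameters, without (3). Namely, $\rho_n(\ell)\le\ell/L+L/n$ if $c<1$, and $\rho_n(\ell)\le\ell/n$ if $c\ge1$.*

PROOF. We first construct rates that hide users, and then an attack that matches them.

*Hiding.* It suffices to bound the success of an attack under a random choice of admissible rates, independent of $G$.

**LEMMA 4.1.** *Let $K\ge1$, and let $\psi$ be a permutation with $\lfloor n/K\rfloor$ cycles of length $K$ that fixes the other vertices. Suppose that, under some random admissible rates, each $(\psi^jG_1,G_2)$ is within total variation distance $\epsilon$ of $(G_1,G_2)$. Then $\rho_n(\ell)\le\ell/K+\epsilon+K/n$.*

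PROOF OF LEMMA. The triple $(\sigma_0G_1,G_2,\sigma_0(v))$ is within $\epsilon$ of $(\sigma_0\psi^jG_1,G_2,\sigma_0(v))$. Since $\sigma_0\psi^j$ is uniform, the latter has the law of $(\sigma_0G_1,G_2,\sigma_0\psi^{-j}(v))$. Hence
$$\mathsf P\{\sigma_0(v)\in\Lambda(v)\}\le\mathsf P\{\sigma_0\psi^{-j}(v)\in\Lambda(v)\}+\epsilon.$$
For all but at most $K$ users, the nodes $\sigma_0\psi^{-j}(v)$, $0\le j<K$, are distinct, and at most $\ell$ of them lie in $\Lambda(v)$. Average over $j$ and $v$. □

We use two types of pair. Type $+$ has $(x,y)=(\kappa_1,1)$, and type $-$ has $(x,y)=(1,\kappa_2)$. Let $P_+$ and $P_-$ be the corresponding laws of $(a,b)$, viewed as $2\times2$ matrices. For complex $z_+,z_-$,
$$\begin{aligned}\det(z_+P_++z_-P_-)&=ps_1s_2\big[(z_++z_-)(\kappa_1z_++\kappa_2z_-)-p(\kappa_1z_++z_-)(z_++\kappa_2z_-)\big]\\&=pq\,s_1s_2\big[\kappa_1z_+^2+\kappa_2z_-^2-2c\sqrt{\kappa_1\kappa_2}\,z_+z_-\big].\end{aligned}\tag{4}$$

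If $c\ge1$, then (4) vanishes for some $z_+,z_->0$ with sum one. Choose the types independently with these probabilities. The resulting law of $(a,b)$ has rank one, so $G_1$ and $G_2$ are independent Erdős–Rényi graphs. The observations are then independent of $\sigma_0$, and $\rho_n(\ell)\le\ell/n$.

For $c<0$ there is nothing to prove. If $0\le c<1$, then (4) vanishes at
$$z_+=e^{i\varphi/2}/\sqrt{\kappa_1},\qquad z_-=e^{-i\varphi/2}/\sqrt{\kappa_2}.$$
Hence $z_+P_+(a,b)+z_-P_-(a,b)=F(a)H(b)$ for some complex functions $F$ and $H$.

Take $\psi$ as in Lemma 4.1 with $K=L$, and consider an orbit of $\psi$ on pairs. It has size $k\le L$. Give the type vector $\varepsilon\in\{\pm1\}^k$ of this orbit the weight
$$\nu_k(\varepsilon)=\operatorname{Re}\prod_{j=1}^kz_{\varepsilon_j}=\cos\big(\varphi S(\varepsilon)/2\big)\prod_{j=1}^k|z_{\varepsilon_j}|,\qquad S(\varepsilon)=\sum_j\varepsilon_j. \tag{5}$$
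These weights are nonnegative because $k\varphi\le\pi$, and they are positive when $S\in\{0,1\}$. Draw $\varepsilon$ with probability proportional to $\nu_k$, independently for each orbit. The law of the observations on an orbit is then proportional to
$$\sum_\varepsilon\nu_k(\varepsilon)\prod_jP_{\varepsilon_j}(a_j,b_j)=\operatorname{Re}\Big[\prod_jF(a_j)\prod_jH(b_j)\Big]. \tag{6}$$
This is unchanged when the $a_j$ alone are permuted. Lemma 4.1 therefore applies with $\epsilon=0$, which proves the converse.

*Attacking.* The attack compares $M$ candidate matchings at a time, and always rejects at least one.

A *star with partner $k$* is a vector $(B_{e_k},A_{e_1},\dots,A_{e_M})$, where $e_1,\dots,e_M$ are distinct pairs. An *$M$-test* is a family of multi-affine polynomials $T_1,\dots,T_M$ in $(B,A_1,\dots,A_M)$, with coefficients independent of $n$, such that

- $T_1+\dots+T_M=0$ identically;
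- $\mathsf ET_k>0$ on every star with partner $k$, for all admissible rates.

**LEMMA 4.2.** *Fix $p,\kappa_1,\kappa_2$ and an $M$-test with $M\ge2$. Let $\Gamma\ge1$ bound all $|T_k|$ on the possible values of the variables. If $\Gamma\log n=o(n)$, then $\rho_n(M-1)\to1$.*

PROOF OF LEMMA. By (1) and compactness, there are constants $0<\delta\le C$ such that $\mathsf ET_k\ge\delta$ and $\mathsf E|T_k|\le C$ on stars with partner $k$. The second bound holds because every multi-affine monomial is nonnegative and has bounded mean. Put
$$m=\lceil16CM^2(M+1)\delta^{-2}\,\Gamma\log n\rceil=o(n).$$
Let $\tilde A$ be the normalized adjacency array of the released graph, so that $\tilde A_{\sigma_0e}=A_e$.

A *contest* is a set $U$ of $m$ users, together with injections $f_1,\dots,f_M:U\to V$ that take $M$ distinct values at every $u\in U$. Call a pair $e\subset U$ *good* if $f_1e,\dots,f_Me$ are distinct. If $f_ie=f_je$ with $i\ne j$ and $e=\{u,v\}$, then $f_i(u)=f_j(v)$, so $i,j,u$ determine $v$. Thus at most $M^2m$ pairs are not good, and at least $m^2/4$ are good for large $n$. Define
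$$S_k=\sum_{e\text{ good}}T_k(B_e,\tilde A_{f_1e},\dots,\tilde A_{f_Me}),$$
and *reject* $f_k$ if $S_k\le0$. The $S_k$ sum to zero, so every contest rejects some candidate.

We show that a.a.s. no restriction of $\sigma_0$ is rejected. Condition on $\sigma_0$, and suppose that $f_k=\sigma_0|_U$. Each term $T$ of $S_k$ is then evaluated on a star with partner $k$. With $\lambda=\delta/(2C\Gamma)$ we have $|\lambda T|\le1/2$, so
$$\mathsf Ee^{-\lambda T}\le1-\lambda\delta+\lambda^2C\Gamma\le e^{-\lambda\delta/2}.$$
Each term uses $M$ pairs, and each pair is used by at most $M$ terms. The terms therefore split into $M^2$ classes, each consisting of independent terms. Hölder's inequality over the classes, as in [9], gives
$$\mathsf P\{S_k\le0\}\le\mathsf Ee^{-\lambda S_k/M^2}\le\exp\Big(-\frac{\delta^2m^2}{16CM^2\Gamma}\Big)\le n^{-(M+1)m}.$$
There are at most $Mn^{Mm}$ choices of $U$, $k$ and the other injections, so the claim follows.

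Let $\mathcal P$ be the set of permutations none of whose restrictions is rejected. The attacker can compute $\mathcal P$, and a.a.s. $\sigma_0\in\mathcal P$. By construction,

(∗) any $M$ members of $\mathcal P$ take $M$ distinct values at fewer than $m$ users.

Put $\ell=M-1$ and $n_0=n(m/n)^{1/M}$. Start with empty lists, and call a list *open* if it has fewer than $\ell$ entries. As long as some $\sigma\in\mathcal P$ has $\sigma(v)\notin\Lambda(v)$ for at least $n_0$ open lists, add $\sigma(v)$ to each of those lists. This stops after at most $\ell n/n_0$ rounds.

Suppose that $\sigma_0\in\mathcal P$. At the end, fewer than $n_0$ open lists miss the true node. If a full list $\Lambda(v)$ misses it, then $\sigma_0$ and $\ell$ of the chosen permutations take distinct values at $v$. By (∗), this happens for at most $m(\ell n/n_0)^\ell=\ell^\ell n_0$ users. In total, at most $(1+\ell^\ell)n_0=o(n)$ users are missed. □

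It remains to construct an $M$-test for $M=L+1$. By the definition of $L$, we have $c<\cos(\pi/M)$. If $\kappa_1=1$, we build the test for a slightly larger $\kappa_1$ that preserves this inequality. For $0\le k\le M$, put
$$\beta_k=(\kappa_1/\kappa_2)^{k/2}\sin(k\pi/M),$$
and define
$$u_k=(\kappa_1-p)\beta_k+q\kappa_1\beta_{k-1}\quad(k\ge1),\qquad l_k=(p\kappa_1-1)\beta_k-q\beta_{k+1}\quad(k<M).$$
All the $u_k$ are positive, and $l_0<0$. For $0<k<M$, the sine recurrence gives
$$u_k-\kappa_2l_k=2q\sqrt{\kappa_1\kappa_2}\,\big(\cos(\pi/M)-c\big)\beta_k>0.$$
We can therefore choose $\gamma_k$ with $\max\{0,\kappa_2l_k\}<\gamma_k<u_k$. Set $\gamma_0=\gamma_M=0$ and
$$g_k(B)=p\beta_kB-\frac{\gamma_k}{\kappa_1-1},$$
so that $g_0=g_M=0$.

Let $(A,B)$ belong to a single pair with parameters $(x,y)$. For $1\le k\le M$, (1) gives
$$\begin{aligned}D_k(x,y)&:=\mathsf E\big[(A-1)g_k(B)-(\kappa_1-A)g_{k-1}(B)\big]\\&=y\big[\beta_k(x-p)+\beta_{k-1}(x-p\kappa_1)\big]-\gamma_k\frac{x-1}{\kappa_1-1}+\gamma_{k-1}\frac{\kappa_1-x}{\kappa_1-1}.\end{aligned}$$
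For every $y\in[1,\kappa_2]$,
$$D_k(\kappa_1,y)=yu_k-\gamma_k>0,\qquad D_k(1,y)=\gamma_{k-1}-yl_{k-1}>0.$$
Since $D_k$ is affine in $x$, it is positive on the whole admissible rectangle.

For a small constant $\eta>0$, put
$$Z_k=g_k(B)\prod_{i\le k}(A_i-1+\eta)\prod_{i>k}(\kappa_1-A_i+\eta),\qquad T_k=Z_k-Z_{k-1}.$$
The $T_k$ sum to $Z_M-Z_0=0$. On a star with partner $k$, independence gives
$$\mathsf ET_k=\big[D_k(x_k,y)+\eta\,\mathsf E(g_k(B)-g_{k-1}(B))\big]\prod_{i<k}(x_i-1+\eta)\prod_{i>k}(\kappa_1-x_i+\eta).$$
This is positive for all admissible rates once $\eta$ is small enough.

We have thus found an $M$-test with $\Gamma=O(s_1^{-M}s_2^{-1})$. By (3) and Lemma 4.2, $\rho_n(L)\to1$. For $\ell<L$, keeping $\ell$ random entries of each list gives $\rho_n(\ell)\ge\ell/L-o(1)$. This completes the proof. □

The two halves of the proof meet at the same angle. The weights (5) are nonnegative for $k\le\pi/\varphi$, and the test exists for $M>\pi/\varphi$.

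The test above depends on patterns with up to $L+2$ edges. In sparse samples such patterns may never occur, and the next theorem shows that users can benefit.

**THEOREM 4.2.** *Fix $p$ and $\kappa_1=\kappa_2=\kappa$ with $0\le c<1$. Let $s_1=s_2=n^{-\alpha}$, where $0<\alpha<1/2$ is fixed. Then*
$$\max\Big\{\Big\lfloor\frac\pi\varphi\Big\rfloor,\Big\lfloor\frac{\alpha}{3\varphi^2}\Big\rfloor\Big\}\le\mathcal A\le\frac{20}\varphi+\frac{128\,\alpha}{\varphi^2}.$$

PROOF. *Hiding.* The first lower bound is part of Theorem 4.1. For the second, put $J=\lfloor2/\alpha\rfloor$ and $K=\lfloor\alpha/(3\varphi^2)\rfloor$, and assume that $K\ge1$. Since $J+1\le3/\alpha$, we have $K(J+1)\varphi^2\le1$.

Let $k\le K$. The weights (5) are proportional to $\cos(\varphi S/2)$, and may now be negative. Their sum is still positive, because the uniform average of $\cos(\varphi S/2)$ is $\cos^k(\varphi/2)$. Normalize them to a signed measure $\tilde\nu$ of total mass one.

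We claim that some probability measure $\nu$ on $\{\pm1\}^k$ has the same moments as $\tilde\nu$ up to degree $J$. By Farkas' lemma, it suffices to prove $\mathsf E[P\cos(\varphi S/2)]\ge0$ for every polynomial $P\ge0$ on the cube with degree at most $J$ and $\mathsf EP=1$. Here $\mathsf E$ denotes the uniform average.

We use two standard facts. The first is that $\|P\|_2\le e^J\|P\|_1$ for polynomials of degree at most $J$ on the cube [15, Theorem 9.22]. The second is that $\mathsf Ee^{S^2/(4k)}\le\sqrt2$, which follows from $\mathsf Ee^{\lambda S}\le e^{\lambda^2k/2}$ by averaging over a Gaussian $\lambda$. The Jensen and Cauchy–Schwarz inequalities give
$$\exp\big(\mathsf E[PS^2]/(8k)\big)\le\mathsf E\big[Pe^{S^2/(8k)}\big]\le2^{1/4}e^J\le e^{J+1}.$$
Consequently,
$$\mathsf E[P\cos(\varphi S/2)]\ge1-\varphi^2\,\mathsf E[PS^2]/8\ge1-k(J+1)\varphi^2\ge0,$$
which proves the claim.

Take $\psi$ as in Lemma 4.1, and draw the types on each orbit independently from the corresponding $\nu$. Let $\mu$ be the law of the observations on one orbit. Let $\tilde\mu$ be the signed law obtained from $\tilde\nu$ instead. By (6), $\tilde\mu$ is invariant under permuting the $a_j$.

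Given $\varepsilon$, the mean of $\prod_{j\in I}a_j\prod_{j\in I'}b_j$ depends only on the types in $I\cup I'$, and is at most $(\kappa n^{-\alpha})^{|I\cup I'|}$. The corresponding moments of $\mu$ and $\tilde\mu$ therefore agree if $|I\cup I'|\le J$, and are both $O(n^{-\alpha(J+1)})$ otherwise. By inclusion–exclusion,
$$\|\mu-\tilde\mu\|_1=O(n^{-\alpha(J+1)}).$$
Permuting the $a_j$ thus changes $\mu$ by at most this order. There are fewer than $n^2$ independent orbits, so Lemma 4.1 applies with $\epsilon=O(n^{2-\alpha(J+1)})=o(1)$. Hence $\mathcal A\ge K$.

*Attacking.* We need a test of low degree. Let $F(w)$ be a real polynomial of degree at most $N$. Its *polarization* in $N$ variables is the unique symmetric multi-affine polynomial that equals $F(w)$ when all the variables equal $w$. Call $F$ *$N$-positive* if this polarization is positive on $[-1,1]^N$. It is enough to check the vertices of the cube.

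The product of an $N$-positive and an $N'$-positive polynomial is $(N+N')$-positive, because its polarization is the symmetrized product of the two polarizations. In particular, $N$-positive implies $(N+1)$-positive. At a vertex with coordinate mean $\bar w$, the polarization of $w^2$ equals $(N\bar w^2-1)/(N-1)$.

**LEMMA 4.3.** *Let $0<t\le1$ and let $R\ge1$ be an integer. There are an integer $N$ with $2\le N\le2R+8/(Rt^2)$, and a polynomial $Q$ of degree at most $2R-2$, such that $Q$ is $(N-2)$-positive and $(w^2+t^2)Q$ is $N$-positive.*

PROOF OF LEMMA. For $R=1$, take $Q=1$ and $N=\lfloor t^{-2}\rfloor+2$. For $R\ge2$, put
$$\lambda=\frac{\tan(\pi/2R)}t\le\frac2{Rt},\qquad g=\lceil2\lambda^2\rceil+1,\qquad U=1+\lambda^2(w^2+t^2),\qquad U_\pm=U\pm\lambda w.$$
At a vertex, the polarization of $U_\pm$ in $g$ variables is at least
$$1-\frac{\lambda^2}{g-1}+\lambda^2\bar w^2-\lambda|\bar w|\ge1-\frac12-\frac14>0.$$
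So $U_+$ and $U_-$ are $g$-positive. The same then holds for their average $U$, and for $Q_0=1+\lambda^2t^2(1+U)$. Direct expansion gives
$$U_+^2-2\cos(\pi/R)U_+U_-+U_-^2=4\lambda^2\cos^2(\pi/2R)\,(t^2U^2+w^2)=4\lambda^2\cos^2(\pi/2R)\,(w^2+t^2)Q_0.$$
Define
$$Q=Q_0\sum_{j=1}^{R-1}\sin(j\pi/R)\,U_+^{j-1}U_-^{R-1-j}.$$
This polynomial has degree at most $2R-2$ and is $(R-1)g$-positive. By the sine recurrence, $(w^2+t^2)Q$ is a positive multiple of $U_+^R+U_-^R$, so it is $Rg$-positive.

Take $N=Rg$. Then $(R-1)g\le N-2$, and $N\le R(2\lambda^2+2)\le2R+8/(Rt^2)$. □

Apply the lemma with $t=\tan(\varphi/2)$, and put $M=N+1$. Rescale the variables as
$$X_i=\frac{2A_i-\kappa-1}{\kappa-1},\qquad Y=\frac{2B-\kappa-1}{\kappa-1},$$
so that their means lie in $[-1,1]$. Let $T_k$ be the polarization, in the $N$ variables $(X_i)_{i\ne k}$, of the polynomial
$$w\mapsto(X_k-w)(Y-w)Q(w).$$
The sum of the $T_k$ is symmetric and multi-affine in $X_1,\dots,X_M$, and it vanishes when these variables are all equal. It is therefore identically zero.

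Consider a star with partner $k$, and put $\xi=\mathsf EX_k$ and $\zeta=\mathsf EY$. By (1),
$$\operatorname{Cov}(X_k,Y)=\frac{4q\,xy}{p(\kappa-1)^2}=:C(\xi,\zeta),$$
which is positive and is affine in each of $\xi$ and $\zeta$. By (2), $\cos^2(\varphi/2)=p(\kappa-1)^2/(4q\kappa)$. Hence $C(1,-1)=C(-1,1)=1+t^2$.

By independence, $\mathsf ET_k$ is the polarization of
$$\big[C(\xi,\zeta)+(\xi-w)(\zeta-w)\big]Q(w), \tag{7}$$
evaluated at the means of the other $X_i$. This is affine in each of $\xi$ and $\zeta$, so we only need to check the four corners.

- If $\xi=-\zeta=\pm1$, then (7) equals $(w^2+t^2)Q$, which is $N$-positive.
- If $\xi=\zeta=\pm1$, the bracket equals $C+(1\mp w)^2$, which is $2$-positive. So (7) is again $N$-positive.

The $T_k$ thus form an $M$-test. They have total degree at most $2R$, so $\Gamma=O(n^{2R\alpha})$. Choose
$$R=\min\{\lceil4/\varphi\rceil,\ \lceil1/(2\alpha)\rceil-1\}.$$
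Then $2R\alpha<1$, and Lemma 4.2 gives $\mathcal A\le N$. Finally, $t\ge\varphi/2$ and $\lceil1/(2\alpha)\rceil-1\ge1/(4\alpha)$, so
$$N\le2R+\frac{32}{R\varphi^2}\le\frac8\varphi+2+\frac8\varphi+\frac{128\alpha}{\varphi^2}\le\frac{20}\varphi+\frac{128\alpha}{\varphi^2}.\qquad\square$$

This shows that a density condition in Theorem 4.1 is necessary. In the setting of Theorem 4.2, condition (3) reads $\alpha<1/(L+2)$. For large $L$, the formula $\mathcal A=L$ fails once $\alpha\ge3\varphi^2(L+1)$, which is also of order $1/L$.

We now return to the error function of [16], $\Delta_\sigma=\sum_e|a_e-b_{\sigma e}|$, written in the true labels. Put
$$r=p\,\frac{1+\kappa_1\kappa_2}{\kappa_1+\kappa_2}\ge p,$$
so that $r<1$ exactly when $c<0$. Let $w_e=ps_1s_2x_ey_e$. Let $d_v=\sum_{e\ni v}w_e$ be the mean degree of $v$ in $G_1\cap G_2$, and let $d=\min_vd_v$.

**THEOREM 4.3.** *Let all parameters and the admissible rates depend on $n$. The identity is a.a.s. the unique minimizer of $\Delta$ in each of the following cases:*

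*(a) $r\le r_0$ for a constant $r_0<1$, and $d\ge C\log n$ for a sufficiently large $C=C(r_0)$;*

*(b) $r\to0$, and $d\ge(1+\epsilon)\log n$ for a constant $\epsilon>0$.*

PROOF. Let $\sigma$ move $k\ge2$ vertices, and let $E_\sigma$ be the set of pairs that it moves. Then $\Delta_\sigma-\Delta_{\rm id}=2(Y_\sigma-X_\sigma)$, where
$$X_\sigma=\sum_{e\in E_\sigma}a_eb_{\sigma e},\qquad Y_\sigma=\sum_{e\in E_\sigma}a_eb_e.$$
Put $W=\mathsf EY_\sigma$, and let $D$ be the sum of $d_v$ over the moved vertices. A moved vertex lies in at most one fixed pair, so $(D-k)/2\le W\le D$.

We first bound the mean of $X_\sigma$. Let $K=r/p\ge1$. Since $1+\kappa_1\kappa_2=K(\kappa_1+\kappa_2)$, there is an affine function $f(x,y)$ with
$$f(1,1)=1,\quad f(\kappa_1,\kappa_2)=\kappa_1\kappa_2,\quad f(\kappa_1,1)=K\kappa_1,\quad f(1,\kappa_2)=K\kappa_2.$$
The inequalities $xy\le f(x,y)\le Kxy$ hold at the corners, and hence on the whole rectangle. As $\sigma$ permutes $E_\sigma$,
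$$\sum x_ey_{\sigma e}\le\sum f(x_e,y_{\sigma e})=\sum f(x_e,y_e)\le K\sum x_ey_e.$$
Thus $\mathsf EX_\sigma\le rW$.

Next, let $h>0$ with $ph\le1/2$, and expand
$$\mathsf E(1+h)^{X_\sigma}=\sum_{I\subset E_\sigma}h^{|I|}\,\mathsf E\prod_{e\in I}a_eb_{\sigma e}.$$
Split each $I$ into maximal runs along the cycles of $\sigma$. Different runs involve disjoint pairs, so the summand factorizes. The sum is therefore at most the exponential of the total weight of all possible runs.

Runs of length one have total weight $h\,\mathsf EX_\sigma$. A run of length $j\ge2$ that starts at $e$ and is not a whole cycle has weight at most $(ph)^jw_{\sigma e}$. A whole cycle of length $j$ through $e$ has weight at most $h^jp^{j-1}w_e$. Summing over $e$ and $j$ gives
$$\mathsf E(1+h)^{X_\sigma}\le\exp\big((rh+4ph^2)W\big). \tag{8}$$

For (a), put $\theta=(1+r_0)/2$, and fix $h\le1/2$ with $\theta\log(1+h)>r_0h+4h^2$. By (8) and the Chernoff bound, the events $X_\sigma\ge\theta W$ and $Y_\sigma\le\theta W$ both have probability at most $e^{-c_0W}$, where $c_0=c_0(r_0)>0$. Since $W\ge k(d-1)/2$, a union bound over the at most $n^k$ permutations of each order $k$ gives the result.

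For (b), fix $\delta\in(0,1)$ with $(1+\epsilon)(1-\delta+\delta\log\delta)>1$. By the Chernoff bound, a.a.s. every $v$ has degree at least $\delta d_v$ in $G_1\cap G_2$. On this event, $Y_\sigma\ge(\delta D-k)/2\ge\delta D/4$ for every $\sigma$, once $n$ is large.

Fix $h$ with $(\delta/4)\log(1+h)=3$. Since $p\le r\to0$, (8) gives
$$\mathsf P\{X_\sigma\ge\delta D/4\}\le e^{-(3-o(1))D}\le n^{-2k}.$$
The union bound is $\sum_{k\ge2}n^{-k}\to0$. □

Suppose that all we know is that every rate lies in $[s,1]$. Then $r=p(1+s^2)/(2s)\le p/s$. If $nps^2\ge(1+\epsilon)\log n$, we get $r^2\le np^3/\log n$.

So whenever $np^3=o(\log n)$, part (b) gives perfect matching for *all* such rates. The constant is optimal, since perfect matching is impossible at the uniform rate $s$ when $nps^2\le(1-\epsilon)\log n$ [4].

The restriction on $p$ cannot be removed. For $s=p/2$ we have $r>1$, so $\rho_n(1)\le1/2+o(1)$ by Theorem 4.1 (apply Lemma 4.1 with $K=2$ if $L$ grows). Yet $nps^2=np^3/4$ may be far above $\log n$.

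## 5. NUMERICAL VALUES

We evaluate the transitions of Theorem 4.1 for $\kappa_1=\kappa_2=\kappa$ and constant floors. By (2), the anonymity number is at least $j\ge2$ exactly when
$$\kappa+\frac1\kappa\ \ge\ 2+\frac{4q}p\cos^2\frac\pi{2j}.$$
Table 1 lists the smallest such spreads. They are computed from this formula, not from data.

| $p$ | $\mathcal A\ge2$ | $\mathcal A\ge3$ | $\mathcal A\ge4$ | $\mathcal A\ge10$ | perfect anonymity |
|---|---|---|---|---|---|
| 0.5 | 3.73 | 4.79 | 5.22 | 5.73 | 5.83 |
| 0.1 | 19.9 | 29.0 | 32.7 | 37.1 | 38.0 |
| 0.01 | 200 | 299 | 340 | 388 | 398 |

**Table 1:** The spread $\kappa$ needed for each level of anonymity (rounded).

For small $p$, all the transitions lie between about $2/p$ and $4/p$. Doubling the spread thus takes the model from full identification to perfect anonymity, through every finite crowd size.

## 6. DISCUSSION AND CONCLUSION

We have quantified the informal argument of [16] about non-uniform sampling. A difference between the two sampling processes can defeat every attacker, even when the graphs share many edges and contain no false ones. With fixed parameters and enough common edges, perfect matching becomes impossible exactly at $c=0$, and $\Delta$ succeeds up to that point. For $0\le c<1$ and dense samples, the protection is a crowd of exactly $\lfloor\pi/\arccos c\rfloor$ candidates.

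For a publisher, these results are mainly a warning. Our converses are worst-case statements, and they use rates that are coordinated across the two networks and hidden from the attacker. If the attacker's sample is uniform, then $\kappa_2=1$ and $r=p$. In that case, for $p$ bounded away from one, no choice of release rates made independently of $G$ prevents perfect matching once $d$ is a large multiple of $\log n$.

Several questions remain open. Theorem 4.2 determines the sparse anonymity number only up to constants. We have not determined the optimal list size in the range $0\le c<1$ when $p$ itself decays polynomially. Finally, our attacks enumerate matchings, and we do not know whether optimal lists can be found in polynomial time.
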